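# A Canonical Decomposition of Semigraphoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semigraphoids that share one element, which is a loop in neither, can be glued along it. This construction, called connection, includes the expansions and parallel extensions at a non-loop, the 2-sum of matroids and the split composition of graphs.

Every connected semigraphoid over at least three elements is shown to be built by connections, along a unique reduced tree, from prime semigraphoids and three explicit families of building stones. The labelled tree is a complete invariant. The canonical decomposition of connected matroids and the split decomposition of connected graphs are special cases. The primes themselves are not classified.

Linearity over a given field and representability by a submodular function are reduced to the primes. In particular, the semigraphoids without prime parts are linear over every field, and hence probabilistic.

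## 1. Introduction

Semigraphoids are the ternary relations that obey the basic laws of conditional independence [15]. They arise from random variables, from separation in graphs, and from rank functions of matroids and polymatroids [10]. They are also equivalent to the fans that coarsen the braid arrangement [13]. Not all of them come from a rank function [7], and the implication problem for those that come from random variables is undecidable [8, 9].

Matúš [12] proposed to classify semigraphoids by invariants, building stones and constructions. He introduced factors and expansions, and obtained every semigraphoid as an expansion of a pure minor of a canonical one. He then proved that semigraphoids with two generators are linear, strengthening a theorem of Studený [16]. His canonical form depends on a choice of generators and is not unique. He singled out the resulting isomorphism problem as the obstacle to further progress.

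Two subclasses do have intrinsic canonical forms. A connected matroid decomposes uniquely along a tree into 3-connected matroids, circuits and cocircuits [4]. A connected graph decomposes uniquely along a tree into prime graphs, cliques and stars [2]. There are related theorems for submodular functions, stated in terms of their values [3, 5]. For general semigraphoids we know of no unique decomposition beyond the one into direct summands.

This paper gives such a decomposition. An expansion is the least semigraphoid with one prescribed factor. In Section 3 two complementary factors are prescribed, and the least semigraphoid having both is described explicitly. We call it their connection. A semigraphoid splits along a bipartition if it is the connection of the corresponding two factors. For graphs and matroids these splits are exactly the classical ones, see Section 5.

The main result is Theorem 2 in Section 8. It puts the connected semigraphoids over at least three elements in bijection with reduced trees labelled by primes and stones. The stones are the connected semigraphoids that split along every bipartition. They are determined in Section 6, and they include the uniform semigraphoids of rank one, their duals, and the pieces that produce the expansions and parallel extensions of [12]. The isomorphism problem is thereby reduced to the primes. These include all 3-connected matroids with at least four elements, and we do not classify them.

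The passage from crossing splits to a tree follows the scheme of Cunningham and Edmonds [4]. The difficulty is to show that the scheme applies. For graphs and matroids, crossing splits can be controlled by a submodular connectivity function. No such function is available here, and Section 7 works from the axioms alone.

The last section shows that a connected semigraphoid is linear over a given field, or comes from a submodular function, exactly when its primes have that property.

## 2. Basic definitions and facts

All ground sets are finite. Unions are written by juxtaposition, and elements are identified with singletons. A *triple* $(I,J|K)$ over $N$ consists of three disjoint subsets of $N$. It is *trivial* if $I$ or $J$ is empty. A *semigraphoid* is a set $\mathcal L$ of triples that contains the trivial ones, is symmetric in $I$ and $J$, and satisfies

$$(I,J|K),\ (I,J'|JK)\in\mathcal L\iff (I,JJ'|K)\in\mathcal L .$$

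The implication from left to right is called *contraction*. The triples of $\mathcal L$ are called *valid*. A semigraphoid is determined by its *couples* $(ij|K)$, the triples in which $I=i$ and $J=j$ are singletons [12, Section 2]. A set of triples *generates* the least semigraphoid containing it.

As in [12], a triple $w=(I,J|K)$ is identified with a *word* that labels the elements of $I$, $J$ and $K$ by $+$, $-$ and $\blacksquare$. The remaining elements receive the label $\circ$. We write $U=IJK$. The labels $+$ and $-$ are *signs*. Replacing a sign by $\blacksquare$ or $\circ$ preserves validity, and is called *weakening*. For $A\subseteq N$, the restriction of $w$ to $A$ is $w_A$, and $X_A=X\cap A$ for any set $X$.

Interchanging $\blacksquare$ and $\circ$ in all words gives the *dual* semigraphoid $\mathcal L^{\rceil}$. Duality commutes with generation [12, Lemma 4]. Given a partition of $N$, the valid words that are constant on its blocks form a semigraphoid over the set of blocks, the *factor* of $\mathcal L$.

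An element $p$ is a *loop* if $(p,N-p|\emptyset)$ is valid. A semigraphoid is *connected* if no nontrivial valid word consists of signs only. Factors of connected semigraphoids are connected.

**Lemma 1.** *Let $\mathcal L$ be a semigraphoid.*

(i) *For $K\subseteq U$, the sets $I\subseteq U-K$ such that $(I,U-IK|K)$ is valid form a Boolean algebra.*

(ii) *If $(P,IJ|K)$ is valid, then $(IP,J|K)$, $(I,JP|K)$, $(I,J|KP)$ and $(I,J|K)$ are all valid or all invalid.*

*Proof.* (i) The family is closed under complements. Let $(I,J|K)$ and $(I',J'|K)$ be valid with $IJ=I'J'$. They weaken to $(I\cap I',J|K(I\cap J'))$ and $(I\cap I',I\cap J'|K)$. Contraction gives $(I\cap I',JJ'|K)$.

(ii) Each of the first two triples weakens to the last two. Conversely, $(J,IP|K)$ follows by contraction from $(J,I|K)$ and $(J,P|IK)$, and also from $(J,P|K)$ and $(J,I|KP)$. The roles of $I$ and $J$ can be interchanged. $\square$

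Disjoint sets are *mutually independent given $K$* if $(I,J|K)$ is valid whenever $I$ is the union of some of them and $J$ is the union of the others. For $K=\emptyset$ and $U=N$, the atoms of the algebra in (i) are the *components* of $\mathcal L$. A semigraphoid is the direct sum of its restrictions to the components, and these are connected. It therefore suffices to decompose connected semigraphoids.

For a submodular function $h$ on the subsets of $N$, put

$$\delta_h(I,J|K)=h(IK)+h(JK)-h(IJK)-h(K).$$

The triples with $\delta_h=0$ form a semigraphoid $[h]$, called a *semimatroid* or a structural semigraphoid. Adding a modular function to $h$ does not change $[h]$. The semigraphoid is *linear over a field $F$* if one can take $h(X)=\dim D_X$, where the $D_i$ are finite-dimensional subspaces of a vector space over $F$ and $D_X=\sum_{i\in X}D_i$. Both classes are closed under factors and intersections.

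## 3. Connections

Let $A,B$ be a partition of $N$ into nonempty sets, and let $p\notin N$. Let $\mathcal L_1$ and $\mathcal L_2$ be semigraphoids over $Ap$ and $Bp$.

A set $X\subseteq A$ is *screening* in $A$ if $(p,A-X|X)\in\mathcal L_1$. It is *blind* in $A$ if $(p,X|\emptyset)\in\mathcal L_1$. Supersets of screening sets are screening, and subsets of blind sets are blind. If $p$ is not a loop, then by contraction no screening set is contained in a blind one. In particular, $\emptyset$ is then not screening and $A$ is not blind.

The set $A$ is *idle* for a word $w=(I,J|K)$ over $N$ if $K_A$ is screening or $U_A$ is blind. Write $(w_A,c)$ for the word $w_A$ extended by the label $c$ at $p$. If $A$ is idle, then $(p,I_AJ_A|K_A)\in\mathcal L_1$. By Lemma 1(ii), the validity of $(w_A,c)$ then does not depend on $c$. The same terms are used for $B$ and $\mathcal L_2$.

**Definition 1.** A label $c$ is a *witness* for $w$ if $(w_A,c)\in\mathcal L_1$, $(w_B,c)\in\mathcal L_2$, and

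1. if $c=\blacksquare$, then $K_A$ or $K_B$ is screening;
2. if $c=\circ$, then $U_A$ or $U_B$ is blind.

The set of words that have a witness is the *connection* $\mathcal L_1\boxplus\mathcal L_2$.

For a semigraphoid $\mathcal L$ over $N$, let $\mathcal L^A$ be the factor over $Ap$ obtained by merging $B$ into one element $p$. Define $\mathcal L^B$ likewise. When only $\mathcal L$ and $\{A,B\}$ are given, the notions above refer to these two factors.

**Lemma 2.** *A word that has a witness with respect to $\mathcal L^A$ and $\mathcal L^B$ is valid in $\mathcal L$.*

*Proof.* By contraction, it suffices to derive $(I,J_A|K)$ and $(I,J_B|KJ_A)$. If the witness is $+$, these are weakenings of $(I_AB,J_A|K_A)$ and $(AI_B,J_B|K_B)$. The witness $-$ is symmetric.

For the other witnesses, assume that the condition of Definition 1 is met in $A$. Then $A$ is idle, so $(I_AB,J_A|K_A)$ is valid and gives the first triple.

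If the witness is $\blacksquare$, contract $(J_B,A-K_A|K)$ with $(J_B,I_B|AK_B)$. If it is $\circ$, contract $(J_B,I_B|K_B)$ with $(J_B,U_A|I_BK_B)$. In both cases the result weakens to the second triple. $\square$

**Theorem 1.** *If $p$ is a loop of neither $\mathcal L_1$ nor $\mathcal L_2$, then $\mathcal L_1\boxplus\mathcal L_2$ is a semigraphoid with the factors $\mathcal L_1$ and $\mathcal L_2$. It is the least semigraphoid whose factors contain $\mathcal L_1$ and $\mathcal L_2$. It is connected if both of them are.*

*Proof.* A trivial word has a sign as a witness. Symmetry is clear, and a witness for a word is a witness for its weakenings. It remains to check contraction.

Let $c$ be a witness for $w=(I,J|K)$ and $c'$ a witness for $w'=(I,J'|JK)$. Put $K'=JK$ and $U'=UJ'$, so that $K\subseteq K'\subseteq U\subseteq U'$. We need a witness for $w''=(I,JJ'|K)$. Contraction in $\mathcal L_1$ or $\mathcal L_2$ combines the labels of $p$ by the rules

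$$(+,+)\to +,\quad(-,\blacksquare)\to -,\quad(\circ,-)\to -,\quad(\blacksquare,\blacksquare)\to\blacksquare,\quad(\circ,\circ)\to\circ .$$

Since signs may be weakened, these rules settle twelve cases.

| $(c,c')$ | witness for $w''$ |
|---|---|
| $(+,+)$ | $+$ |
| $(-,+),\ (-,-),\ (-,\blacksquare),\ (+,-),\ (\circ,-)$ | $-$ |
| $(\blacksquare,+),\ (\blacksquare,-),\ (\blacksquare,\blacksquare)$ | $\blacksquare$ |
| $(+,\circ),\ (-,\circ),\ (\circ,\circ)$ | $\circ$ |

In the last two rows, the condition of Definition 1 is inherited from $w$ and $w'$, respectively. Four cases remain, each treated up to the interchange of $A$ and $B$.

*Case $(+,\blacksquare)$.* Let $K'_A$ be screening. Since $(p,J_A|K_A)\in\mathcal L_1$, contraction shows that $K_A$ is screening. Thus $\blacksquare$ is a witness for $w''$.

*Case $(\circ,+)$.* Let $U_A$ be blind. Since $(p,J'_A|U_A)\in\mathcal L_1$, the set $U'_A$ is blind. Thus $\circ$ is a witness.

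*Case $(\blacksquare,\circ)$.* Let $K_A$ be screening. Then $U'_A$ is not blind, so $U'_B$ is. Both $A$ and $B$ are idle for both words, and the rule $(+,+)$ applies.

*Case $(\circ,\blacksquare)$.* Let $U_A$ be blind. Then $K'_A$ is not screening, so $K'_B$ is. Thus $A$ is idle for $w$ and $B$ is idle for $w'$. The rule $(-,\blacksquare)$ in $\mathcal L_1$ and the rule $(\circ,-)$ in $\mathcal L_2$ give the witness $-$.

Hence the connection is a semigraphoid. To compute its factors, let $w$ have the constant label $b$ on $B$. If $(w_A,b)\in\mathcal L_1$, then $b$ is a witness.

Conversely, let $c$ be a witness. If $A$ is idle, then $(w_A,b)\in\mathcal L_1$. Otherwise, $c\in\{\blacksquare,\circ\}$ forces $b=c$, because $\emptyset$ is not screening and $B$ is not blind. If $c$ is a sign, then $b$ is not the opposite sign, because $p$ is not a loop of $\mathcal L_2$. Again $(w_A,b)\in\mathcal L_1$. The other factor is symmetric.

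Minimality follows from Lemma 2. Finally, a witness for a word of signs must be a sign. If $\mathcal L_1$ and $\mathcal L_2$ are connected, the word then has this sign everywhere. $\square$

For couples, Definition 1 reads as follows.

**(C1)** If $i\in A$ and $j\in B$, then $(ij|K)$ belongs to the connection if and only if $(ip|K_A)\in\mathcal L_1$ or $(jp|K_B)\in\mathcal L_2$.

**(C2)** If $i,j\in A$, then $(ij|K)$ belongs to the connection if and only if at least one of the following holds:

- $K_B$ is screening and $(ij|pK_A)\in\mathcal L_1$;
- $K_B$ is blind and $(ij|K_A)\in\mathcal L_1$;
- $(ip,j|K_A)$ or $(i,jp|K_A)$ belongs to $\mathcal L_1$.

*Remark 1.* Let $p$ be a non-loop of $\mathcal L_1$. If $\mathcal L_2$ has no couples, the connection is the expansion of $p$ to the block $B$, by [12, Remark 7]. If $B=kl$ and $\mathcal L_2$ has exactly the couples $(pk|l)$ and $(pl|k)$, then (C1) and (C2) define the parallel extension of [12, Section 4].

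Now let $\mathcal L_1=[h_1]$ and $\mathcal L_2=[h_2]$, with $p$ a loop of neither. Put

$$a(X)=\delta_{h_1}(X,p|\emptyset)\quad (X\subseteq A),\qquad b(Y)=\delta_{h_2}(Y,p|\emptyset)\quad (Y\subseteq B).$$

Scale $h_1$ and $h_2$ so that $a(A)=b(B)=1$. The functions $a$ and $b$ are nondecreasing. They equal $1$ exactly on the screening sets and $0$ exactly on the blind ones.

A couple $(ij|K)$ with $i,j\in A$ is *exceptional* if $0<b(K_B)<1$ and

$$(ij|K_A),\ (ij|pK_A)\in\mathcal L_1,\qquad (ip|K_A),\ (jp|K_A)\notin\mathcal L_1 .$$

Exceptional couples with $i,j\in B$ are defined symmetrically.

**Lemma 3.** *The function*

$$h(X)=h_1(X_A)+h_2(X_B)-a(X_A)\,b(X_B)\tag{1}$$

*is submodular. The couples of $[h]$ are those of $\mathcal L_1\boxplus\mathcal L_2$ together with the exceptional ones.*

*Proof.* For $i\in A$ and $j\in B$,

$$\delta_h(ij|K)=\delta_{h_1}(ip|K_A)\,\delta_{h_2}(jp|K_B).$$

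For $i,j\in A$,

$$\delta_h(ij|K)=(1-b(K_B))\,\delta_{h_1}(ij|K_A)+b(K_B)\,\delta_{h_1}(ij|pK_A).$$

Compare these identities with (C1) and (C2). $\square$

## 4. Splits

From now on, $\mathcal L$ is a connected semigraphoid over $N$.

**Definition 2.** A partition $\{A,B\}$ of $N$ into two nonempty sets is a *split* of $\mathcal L$ if $\mathcal L=\mathcal L^A\boxplus\mathcal L^B$. Its parts are called *sides*. The split is *proper* if $|A|,|B|\geqslant2$. A connected semigraphoid is *prime* if it has at least four elements and no proper split.

Thus $\{A,B\}$ is a split exactly when every valid word has a witness. By Theorem 1, this is equivalent to saying that $\mathcal L$ is generated by words each of which is constant on $A$ or on $B$. In particular, singletons are sides when $|N|\geqslant 2$, and $\mathcal L$ and $\mathcal L^{\rceil}$ have the same splits.

**Lemma 4.** *Let $\{A,B\}$ be a split of $\mathcal L$.*

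(i) *It is a split of the factor by any partition that refines $\{A,B\}$.*

(ii) *Every side of $\mathcal L^A$, read as a subset of $N$, is a side of $\mathcal L$.*

(iii) *If a valid word has $U=N$ and $K\subseteq A$, and is not constant on $B$, then $K$ is screening in $A$.*

*Proof.* (i) If a word is constant on the blocks, so are all the triples that occur in the definition of its witness.

(ii) By taking complements, assume that the side is $X\subseteq A$. The valid words constant on $B$ are generated by valid words constant on $X$ or on $N-X$. The words constant on $A$ are constant on $X$.

(iii) A sign cannot be a witness, since $\mathcal L^B$ is connected. Neither $A$ nor $B$ is blind, so the witness is $\blacksquare$. As $K_B=\emptyset$ is not screening, $K_A$ is. $\square$

Let $|N|\geqslant3$. A *tree over $N$* has $N$ as its set of leaves, and its other vertices, called *nodes*, have degree at least three. Every edge determines a bipartition of $N$. Every node $v$ determines a partition of $N$ into *branches*, and $\mathcal L_v$ denotes the corresponding factor. The tree is a *decomposition tree* of $\mathcal L$ if all its edges determine splits.

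**Lemma 5.** *Fix a tree $T$ over $N$. The map $\mathcal L\mapsto(\mathcal L_v)_v$ is a bijection from the connected semigraphoids with decomposition tree $T$ onto the families of connected semigraphoids over the sets of branches at the nodes.*

*Moreover, $\mathcal L$ is generated by the words of the factors $\mathcal L_v$. The sides of $\mathcal L_v$ are exactly the sides of $\mathcal L$ that are unions of branches at $v$.*

*Proof.* Use induction on the number of nodes, the case of one node being clear. An edge between two nodes determines a bipartition $\{A,B\}$ and cuts $T$ into trees over $Ap$ and $Bp$.

By Lemma 4(i) and (ii), $T$ is a decomposition tree of $\mathcal L$ exactly when $\{A,B\}$ is a split and the two smaller trees are decomposition trees of $\mathcal L^A$ and $\mathcal L^B$. By Theorem 1, any two connected semigraphoids occur as these factors for exactly one such $\mathcal L$, and their words generate it. All the assertions follow by induction, the last one with the help of Lemma 4(i) and (ii). $\square$

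## 5. Example: graphs and matroids

For a connected graph $G$ on $N$, let $\mathcal L_G$ consist of the triples $(I,J|K)$ such that $K$ separates $I$ from $J$. This is a connected semigraphoid. Given a bipartition $\{A,B\}$, let $A_1\subseteq A$ and $B_1\subseteq B$ be the sets of vertices with a neighbour in the other part.

**Proposition 1.** *A bipartition is a split of $\mathcal L_G$ if and only if every vertex of $A_1$ is adjacent to every vertex of $B_1$.*

*Proof.* If $i\in A_1$ and $j\in B_1$ are not adjacent, then $(ij|N-ij)$ is valid and fails the condition in (C1).

Conversely, assume complete adjacency and let $(I,J|K)$ be valid. If $K$ contains $A_1$ or $B_1$, then $\blacksquare$ is a witness. Otherwise $A_1B_1-K$ lies in one component of $G-K$. This component misses $I$ or $J$, say $J$. Then $(I_AB,J_A|K_A)$ and $(AI_B,J_B|K_B)$ are valid, so $+$ is a witness. $\square$

These are the splits of [2]. For such a split, $\mathcal L_G^A$ is the semigraphoid of the graph induced on $A$ with a new vertex $p$ joined to $A_1$.

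**Proposition 2.** *Let $r$ be the rank function of a connected matroid. A bipartition $\{A,B\}$ is a split of $[r]$ if and only if $r(A)+r(B)-r(N)=1$.*

*Proof.* Put $\lambda=\delta_r(A,B|\emptyset)$, a positive integer. Order $A$ and $B$, and form the matrix whose entry at $(i,j)\in A\times B$ is $\delta_r(ij|K)$, where $K$ consists of the predecessors of $i$ in $A$ and of $j$ in $B$. The entries are nonnegative integers with sum $\lambda$. The row sums $\delta_r(i,B|K_A)$ and the column sums $\delta_r(A,j|K_B)$ are at most one.

If $\lambda\geqslant2$, some zero entry therefore lies in a nonzero row and a nonzero column. Its couple is valid and fails the condition in (C1).

Let $\lambda=1$. Put $a=\delta_r(X_A,B|\emptyset)$ and $b=\delta_r(A,X_B|\emptyset)$, both in $\{0,1\}$. Submodularity gives

$$\max\{0,a+b-1\}\leqslant\delta_r(X_A,X_B|\emptyset)\leqslant\min\{a,b\}.$$

The middle term thus equals $ab$, so $r$ has the form (1). There are no exceptional couples, and Lemma 3 applies. $\square$

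Hence the proper splits of a connected matroid are its 2-separations, and (1) is the rank formula for the 2-sum [14].

## 6. Building stones

**Definition 3.** Let $|N|\geqslant3$, $D\subseteq N$ and $k\in N$. The *stones* over $N$ are the following semigraphoids.

| stone | a nontrivial triple $(I,J\vert K)$ is valid if and only if |
|---|---|
| $\mathcal S_D$ | $K\cap D\neq\emptyset$ |
| $\mathcal S_D^{\rceil}$ | $D\not\subseteq IJK$ |
| $\mathcal H_k$ | $k\notin IJ$ |

The axiom and connectedness are immediate from the table. The stone $\mathcal S_\emptyset=\mathcal S_\emptyset^{\rceil}$ is the semigraphoid of a clique, and $\mathcal S_k$ is that of a star with centre $k$. The stones $\mathcal S_N$ and $\mathcal S_N^{\rceil}$ are the uniform semigraphoids of rank one and of corank one. The stone $\mathcal H_k$ describes independent nonconstant random variables together with one further variable that records them all.

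A factor of a stone with at least three blocks is a stone of the same kind. The set $D$ is replaced by the set of blocks that meet it, and $k$ is replaced by its block.

**Proposition 3.** *A connected semigraphoid over at least three elements is a stone if and only if every bipartition is a split of it.*

*Proof.* For a nontrivial valid word and any bipartition, a witness is $\blacksquare$ in $\mathcal S_D$, it is $\circ$ in $\mathcal S_D^{\rceil}$, and it is the label of $k$ in $\mathcal H_k$.

Conversely, let all bipartitions be splits. Let $D$ be the set of elements $d$ such that the other elements are mutually independent given $d$. Then $\mathcal S_D\subseteq\mathcal L$. We show, by induction on $|K|$, that $K$ meets $D$ whenever $w=(I,J|K)$ is nontrivial and valid with $U=N$. By connectedness, $K\ne\emptyset$.

Let $K=d$, and let $\{I',J'\}$ be a bipartition of $N-d$ other than $\{I,J\}$. Then $w$ is not constant on one of its parts, say $J'$. Lemma 4(iii), applied to $\{dI',J'\}$, gives $(I',J'|d)$. Hence $d\in D$.

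If $|K|\geqslant2$, partition $K$ into nonempty sets $K_1,K_2$ and take a witness at $\{IK_1,JK_2\}$. It is not $\circ$. Each of the other labels yields $(IK_1,J|K_2)$ or $(I,JK_2|K_1)$, and induction applies.

By duality, there is a set $E$ such that $\mathcal S_E^{\rceil}$ is contained in $\mathcal L$ and contains all valid words with $K=\emptyset$.

Apply Lemma 5 to a tree whose nodes have degree three. It shows that $\mathcal L$ is generated by words with at most three different labels. A nontrivial word of this kind has $U=N$ or $K=\emptyset$. Hence $\mathcal S_D\cup\mathcal S_E^{\rceil}$ generates $\mathcal L$.

Suppose that $d\in D$ and $e\in E$ are different. For a third element $i$, the valid triples $(i,d|\emptyset)$ and $(i,N-id|d)$ make $i$ a loop, a contradiction. So $D=\emptyset$, or $E=\emptyset$, or $D=E=\{k\}$. In the last case the union is $\mathcal H_k$. $\square$

Two stones over $Ap$ and $Bp$ are *compatible* if their connection is a stone. By Theorem 1 and Proposition 3, this means that they are the two factors of one stone. The compatible pairs are therefore:

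1. $\mathcal S_D$ and $\mathcal S_E$, where $p\in D\Leftrightarrow E-p\neq\emptyset$ and $p\in E\Leftrightarrow D-p\neq\emptyset$;
2. the duals of these pairs;
3. $\mathcal H_k$ and $\mathcal H_l$, where exactly one of $k,l$ equals $p$.

## 7. Crossing splits

Two bipartitions *cross* if all four intersections of their parts are nonempty. These intersections are called *corners*.

**Proposition 4.** *If two splits of a connected semigraphoid cross, then every union of one, two or three of their corners is a side.*

*Proof.* Number the corners so that the splits are $\{X_1X_2,X_3X_4\}$ and $\{X_4X_1,X_2X_3\}$. Their four sides will be called *halves*. A word is written as the quadruple of its restrictions to the corners, and a single label stands for a constant restriction.

Let $\mathcal M\subseteq\mathcal L$ be generated by the valid words of two types:

(a) those constant on the union of three corners;

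(b) those constant on each corner.

The first four steps prove that $\mathcal M=\mathcal L$. The setting is invariant under duality and under the symmetries of the square $X_1,X_2,X_3,X_4$.

*Step 1.* Call $K\subseteq X_1$ *strong* if $X_1-K,X_2,X_3,X_4$ are mutually independent given $K$. Define strong subsets of the other corners likewise.

This mutual independence then holds in $\mathcal M$ too. Indeed, $(X_1-K,N-X_1|K)$ has type (a), the triples $(X_s,N-X_1X_s|X_1)$ for $s\neq1$ have type (b), and contraction and Lemma 1(i) give the rest.

We claim that *if a valid word has $U=N$ and $K\subseteq X_1$, and is not constant on $N-X_1$, then $K$ is strong.* The word is nonconstant on $X_2X_3$ or on $X_3X_4$, say on the latter. By Lemma 4(iii), $K$ is screening in $X_1X_2$. The triple that expresses this is nonconstant on $X_2X_3$, so $K$ is also screening in $X_4X_1$. Lemma 1(i) proves the claim.

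In particular, a subset of a corner that is screening in a half is strong.

*Step 2. Every valid triple which states that a set is screening or blind in a half belongs to $\mathcal M$.*

By symmetry and duality, consider $w=(\sigma_1,\sigma_2,+,+)$, where $\sigma_s$ is $\blacksquare$ on $K_s\subseteq X_s$ and $-$ elsewhere. Take a witness at $\{X_4X_1,X_2X_3\}$. It is not $\circ$, because $U=N$.

If it is $+$, then $(\sigma_1,+,+,+)$ and $(+,\sigma_2,+,+)$ are valid words of type (a). Lemma 2, applied to $\mathcal M$, gives $w\in\mathcal M$.

If it is $-$, then $(\sigma_1,-,-,+)$ is valid, so $K_1$ is strong. If it is $\blacksquare$, then $K_1$ or $K_2$ is screening in a half, and hence strong. In both cases $w$ follows in $\mathcal M$ from Step 1 by weakening.

Together with Lemmas 2 and 1(ii), this has two consequences for either of the two splits $\{A,B\}$:

$(*)$ A word $w$ with witness $c$ belongs to $\mathcal M$ as soon as $(w_A,c)$ and $(w_B,c)$, read as words over $N$, do.

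$(**)$ If $A$ is idle for $w$, then membership of $(w_A,c)$ in $\mathcal M$ does not depend on $c$.

*Step 3. Every valid word $w=(\tau,b,b,c)$, with $\tau$ arbitrary and $b,c$ labels, belongs to $\mathcal M$.*

Suppose that $w\notin\mathcal M$, and let $d$ be a witness at $\{X_1X_2,X_3X_4\}$. Then

$$w'=(\tau,b,d,d)\qquad\text{and}\qquad(d,d,b,c)$$

are valid. The second word has type (b), so $w'\notin\mathcal M$ by $(*)$. In particular $d\neq b$, since otherwise $w'$ would have type (a).

The half $X_1X_2$ is not idle for $w$. Otherwise $(\tau,b,b,b)$ would be valid and of type (a), and $(**)$ would put $w'$ in $\mathcal M$. After interchanging $X_2$ and $X_4$, the word $w'$ has the same form as $w$. So the half $X_4X_1$ is not idle for $w'$.

Suppose that $d=\blacksquare$. Then the set labelled $\blacksquare$ by $w$ in $X_3X_4$ is screening. Since $b\neq\blacksquare$, this set is $X_4$. By Step 1, $X_4$ is strong, and hence screening in $X_4X_1$. This makes $X_4X_1$ idle for $w'$, a contradiction. By duality $d\neq\circ$. Thus $d$ is a sign.

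Apply the same argument to $w'$. It gives a sign $e\neq d$ and a valid word $(\tau,e,e,d)\notin\mathcal M$. Apply it once more. The new witness is a sign different from $e$, so it equals $d$. Hence $(d,d,e,d)$ is valid, which contradicts connectedness.

*Step 4.* Let $(\tau_1,\tau_2,c,c)$ be valid, and let $b$ be a witness at $\{X_4X_1,X_2X_3\}$. The words $(\tau_1,b,b,c)$ and $(b,\tau_2,c,b)$ belong to $\mathcal M$ by Step 3 and symmetry. By $(*)$, so does the original word.

Thus $\mathcal M$ contains all valid words constant on $X_3X_4$, and likewise all those constant on $X_1X_2$. These generate $\mathcal L$, so $\mathcal M=\mathcal L$. A word of type (a) or (b) is constant on $X_s$ or on $N-X_s$, for each $s$. Hence every corner is a side, and so is its complement.

*Step 5.* It remains to treat $\{X_1X_3,X_2X_4\}$. Let $\mathcal M'$ be generated by the valid words constant on $X_1X_3$ or on $X_2X_4$. It contains the words of type (a).

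By Lemma 4(i), the words of type (b) are generated by those among them that are constant on a half. Let $w$ be a nontrivial word of this kind. By connectedness it uses exactly three labels. By duality we may assume that $U=N$, so $K$ is a corner or a half.

We claim that $K$ contains a strong corner. If $K$ is a corner, this is Step 1. Otherwise let $w=(+,-,\blacksquare,\blacksquare)$. Any witness at $\{X_4X_1,X_2X_3\}$ yields $(X_4X_1,X_2|X_3)$ or $(X_1,X_2X_3|X_4)$, and Step 1 applies again.

By symmetry, let the strong corner in $K$ be $X_1$. The triples $(X_2X_4,X_3|X_1)$ and $(X_2,X_4|X_1X_3)$ belong to $\mathcal M'$. They generate the mutual independence of $X_2,X_3,X_4$ given $X_1$, and hence $w$. Therefore $\mathcal M'=\mathcal L$. $\square$

**Lemma 6.** *If $\mathcal L$ has a proper split, and each of its proper splits is crossed by another split, then $\mathcal L$ is a stone.*

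*Proof.* Two sides that meet and do not cover $N$ are nested or cross. By Proposition 4, their union and intersection are sides.

Call a partition of $N$ *free* if every union of its blocks, other than $\emptyset$ and $N$, is a side. Proposition 4 provides a free partition with four blocks. Take one with the most blocks. By Proposition 3, it suffices to show that its blocks are singletons.

Suppose that a block $P$ is not a singleton. Then $\{P,N-P\}$ is crossed by a split $\{Z,N-Z\}$. Put $P_1=P\cap Z$, and let $\mathcal Y$ be the family of sets $Y\subseteq N-P$ such that $P_1Y$ is a side. This family is closed under unions. By Proposition 4, it contains $\emptyset$, $Z-P$ and $N-PZ$.

Let $Q$ be another block. Choose $Y\in\{Z-P,N-PZ\}$ meeting $Q$. If $YQ=N-P$, then the other of these two sets lies in $Q$. Otherwise the sides $P_1Y$ and $PQ$ do not cover $N$, and so $Y\cap Q\in\mathcal Y$. In either case, $\mathcal Y$ has a nonempty member $Y'\subseteq Q$. The union of the sides $P_1Y'$ and $Q$ is a side, so $Q\in\mathcal Y$.

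Thus $\mathcal Y$ contains all unions of blocks other than $P$. Replacing $P$ by $P_1$ and $P-P_1$ gives a free partition with more blocks, a contradiction. $\square$

## 8. Canonical trees

We use the following standard correspondence [1]. Every family of pairwise noncrossing bipartitions of $N$ that contains all $\{i,N-i\}$ is the family of edge bipartitions of a unique tree over $N$. Removing a bipartition whose parts both have at least two elements contracts the corresponding edge. Consequently, a bipartition that crosses no edge of a tree is either an edge, or divides the branches at one node into two groups of at least two.

**Definition 4.** A tree whose nodes are labelled by semigraphoids over their sets of branches is *reduced* if every label is a prime or a stone, and no edge joins two compatible stones.

**Theorem 2.** *Every connected semigraphoid $\mathcal L$ over at least three elements has exactly one decomposition tree that is reduced when labelled by the factors $\mathcal L_v$. Its edges are the splits crossed by no other split. Conversely, every reduced labelled tree arises in this way from exactly one connected semigraphoid.*

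*Proof.* Let $T$ be the tree of the splits that are crossed by no other split, and let $v$ be a node of $T$. By Lemma 5, a proper split of $\mathcal L_v$ is a split of $\mathcal L$. It is not an edge of $T$, so another split crosses it.

This second split crosses no edge and is not an edge, so it divides the branches at some node. That node is $v$, since otherwise one of its sides would lie in a branch at $v$. Hence every proper split of $\mathcal L_v$ is crossed within $\mathcal L_v$. If such a split exists, $\mathcal L_v$ is a stone by Lemma 6. If not, $\mathcal L_v$ is prime or has three elements, and in the latter case it is a stone by Proposition 3.

Suppose that an edge of $T$ joins two compatible stones. Contracting it produces a node whose factor is a stone with at least four elements. The split of that edge is crossed in this stone, and hence in $\mathcal L$, a contradiction. So $T$ is reduced.

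Now let $T'$ be any reduced decomposition tree. An edge of $T$ crosses no edge of $T'$. If it were not an edge of $T'$, it would be a proper split of a label of $T'$. That label would be a stone, in which every proper split is crossed. Hence all edges of $T$ are edges of $T'$.

Suppose that $T'$ has a further edge $uv$. It is a proper split of a label $\mathcal L_z$ of $T$, so $\mathcal L_z$ is a stone. The connection $\mathcal L_u\boxplus\mathcal L_v$ is the factor at the node obtained by contracting $uv$. It is a factor of $\mathcal L_z$, and hence a stone. Its factors $\mathcal L_u$ and $\mathcal L_v$ are then compatible stones, a contradiction. Therefore $T'=T$.

The converse follows from Lemma 5. $\square$

We call $T$ the *canonical tree* of $\mathcal L$, and its prime labels the *prime parts* of $\mathcal L$. No choice of generators enters their definition.

**Corollary 1.** *A bijection between the ground sets of two connected semigraphoids with at least three elements is an isomorphism if and only if it extends to an isomorphism of the canonical trees that induces isomorphisms of all the labels.*

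*Remark 2.* The canonical tree depends only on the family of splits. By Propositions 1 and 2, it is the split decomposition tree of [2] for a connected graph, and the tree of [4] for a connected matroid. Graphs use only the stones $\mathcal S_\emptyset$ and $\mathcal S_k$, and matroids only $\mathcal S_N$ and $\mathcal S_N^{\rceil}$. By Theorem 2, graph and matroid pieces can also be combined in one tree.

## 9. Linear and probabilistic representations

The function (1) represents the connection except at the exceptional couples. Further representations remove them.

**Lemma 7.** *The connection of two semimatroids, at an element that is a loop of neither, is a semimatroid.*

*Proof.* Keep the notation of Lemma 3. Put

$$\varphi(x,y)=xy-x(1-x)y(1-y),\qquad h'(X)=h_1(X_A)+h_2(X_B)-\varphi(a(X_A),b(X_B)).$$

The function $\varphi$ is a Farlie–Gumbel–Morgenstern copula. It is symmetric, and on $[0,1]^2$ it satisfies

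$$\varphi_{xy}\geqslant0,\qquad 0\leqslant\varphi_x\leqslant1,\qquad\varphi_{xx}=2y(1-y).$$

The first inequality gives $\delta_{h'}(ij|K)\geqslant0$ for $i\in A$ and $j\in B$.

Let $i,j\in A$. Denote by $\ell$ and $\ell'$ the lengths of the intervals

$$[a(K_A),a(iK_A)]\qquad\text{and}\qquad[a(jK_A),a(ijK_A)].$$

Let $s$ and $s'$ be the mean slopes of $\varphi(\cdot,b(K_B))$ on them, using the derivative on a degenerate interval. Convexity gives $0\leqslant s\leqslant s'\leqslant1$. Since $\ell-\ell'=\delta_{h_1}(ij|K_A)-\delta_{h_1}(ij|pK_A)$,

$$\begin{aligned}\delta_{h'}(ij|K)&=\delta_{h_1}(ij|K_A)-s\ell+s'\ell'\\&=(1-s)\,\delta_{h_1}(ij|K_A)+s\,\delta_{h_1}(ij|pK_A)+(s'-s)\ell'\ \geqslant\ 0.\end{aligned}$$

If the couple is exceptional, then $\ell=\ell'>0$ and $a(jK_A)>a(K_A)$, and the convexity is strict. Hence $s'>s$ and $\delta_{h'}(ij|K)>0$. The case $i,j\in B$ is symmetric. So $h'$ is submodular and $[h']$ has no exceptional couple.

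Since $\varphi(x,0)=0$ and $\varphi(x,1)=x$, merging $B$ turns $h'$ into $h_1$ up to a modular function. Merging $A$ similarly gives $h_2$. By Theorem 1, $[h']$ contains the connection. By Lemma 3, the connection equals $[h]\cap[h']=[h+h']$. $\square$

The choice of the vector $u+v$ in the next proof is taken from [12, Lemma 17], which treats expansions.

**Lemma 8.** *The connection of two semigraphoids linear over $F$, at an element that is a loop of neither, is linear over $F$.*

*Proof.* In the first representation, replace $D_p$ by $V_1=D_p\cap D_A$. This changes the rank function by a modular function, and $V_1\ne0$ because $p$ is not a loop. Obtain $V_2$ from the second representation in the same way.

Tensor the first representation with $V_2$ and the second with $V_1$. The semigraphoids do not change, and both now assign $V=V_1\otimes V_2$ to $p$. Denote the ambient spaces by $E_1,E_2$. Put $P(X)=D_X\cap V$ for $X\subseteq A$, and $Q(Y)=D_Y\cap V$ for $Y\subseteq B$.

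For an automorphism $g$ of $V$, embed both representations in

$$(E_1\oplus E_2)/\{(gv,-v);\ v\in V\}.$$

The resulting rank function over $N$ is

$$h_g(X)=\dim D_{X_A}+\dim D_{X_B}-\dim\big(P(X_A)\cap gQ(X_B)\big).$$

Since $P(A)=Q(B)=V$, the two factors of $[h_g]$ are $\mathcal L_1$ and $\mathcal L_2$. Hence $[h_g]$ contains the connection.

If $g$ is the identity, the intersection has the form $(P'\otimes V_2)\cap(V_1\otimes Q')=P'\otimes Q'$. So $h_g$ is then a positive multiple of (1). By Lemma 3, it remains to exclude each exceptional couple by some choice of $g$.

Let $(ij|K)$ be exceptional, with $i,j\in A$. Let $P_0,P_i,P_j,P_{ij}$ be the values of $P$ at $K_A,iK_A,jK_A,ijK_A$. Then $P_i\cap P_j=P_0$, and there exist $u\in P_i-P_0$ and $v\in P_j-P_0$. These vectors are independent modulo $P_0$. Choose a functional $f$ on $V$ that vanishes on $P_0$, with $f(u)=1$ and $f(v)=-1$.

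Since $0<\dim Q(K_B)<\dim V$, we can choose $g$ so that $W=gQ(K_B)$ contains $u+v$ and lies in $\ker f$. As $(ij|K_A)\in\mathcal L_1$,

$$\delta_{h_g}(ij|K)=\dim(P_{ij}\cap W)-\dim\big((P_i\cap W)+(P_j\cap W)\big).$$

The first space contains the second, and it contains $u+v$. Suppose that $u+v=u'+v'$ with $u'\in P_i\cap W$ and $v'\in P_j\cap W$. Then $u-u'\in P_0$, so $f(u')=1$, contrary to $u'\in W$. Hence $\delta_{h_g}(ij|K)>0$.

The connection is thus an intersection of finitely many semigraphoids linear over $F$. $\square$

**Theorem 3.** *A connected semigraphoid over at least three elements is linear over a given field $F$ if and only if all its prime parts are. It is a semimatroid if and only if all its prime parts are.*

*Proof.* The prime parts are factors, which gives necessity. For sufficiency, Lemmas 7 and 8 can be applied along the canonical tree once the stones are known to be linear over every field.

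For $Y\subseteq N$, assign one fixed line to the elements of $Y$ and the zero space to the others. A couple $(ij|K)$ is then invalid exactly when $ij\subseteq Y$ and $K\cap Y=\emptyset$. The intersection of these semigraphoids over all $Y\supseteq D$ is $\mathcal S_D$. Their intersection over all two-element sets $Y$ containing $k$ is $\mathcal H_k$. Finally, duality preserves linearity over a fixed field [12, Lemma 14]. $\square$

Every linear semigraphoid is *probabilistic*, that is, it is the conditional independence relation of finitely valued random variables [11, Lemma 10].

**Corollary 2.** *A connected semigraphoid whose canonical tree has no prime label is linear over every field, and hence probabilistic.*

A stone can be split along any tree. So these are exactly the semigraphoids obtained by iterated connections of connected three-element semigraphoids. They include the semigraphoids of connected series-parallel matroids [14] and of connected distance-hereditary graphs [6] with at least three elements.

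Theorem 2 of [12] states that a semigraphoid with at most two generators is linear over every field. It extends to any number of generators arranged along a tree.

**Corollary 3.** *Let each node of a tree over $N$ carry at most two triples that are constant on its branches and generate a connected semigraphoid over the set of branches. Then all these triples together generate a semigraphoid that is linear over every field, and hence probabilistic.*

*Proof.* By Lemma 5, the generated semigraphoid is the iterated connection of the semigraphoids at the nodes. Apply [12, Theorem 2] and Lemma 8. $\square$

*Remark 3.* The prime parts of a probabilistic semigraphoid are probabilistic, being its factors. In the converse direction, we have proved only the case in which all the prime parts are linear over one common field.
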